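# Finite-Time Stability of Hybrid Systems Without Dwell Time: Exact Multiple Lyapunov Function Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite-time stability of hybrid systems whose Lyapunov functions may increase during flows, at switches and at jumps. Garg and Panagou gave a sufficient condition that assumes a bounded cumulative increase and a dwell time in a finite-time stable mode. We remove the dwell time and give a test that combines the bound on the increase with any available bounds on the individual flows and jumps.

Suppose that $\dot V\le -cV^\beta$, $0<\beta<1$, on intervals of lengths $T_l$, and that the increments of $V$ between these intervals are summable. Then $\sum_l T_l^{1/(1-\beta)}=\infty$ forces the solution to reach the origin, and no weaker condition on the lengths does so for all systems. Under a dwell time, we find the optimal activation time. For power-type decay and growth rates, we reduce convergence to an explicit condition on the switching schedule. Optimality is meant in the worst case over systems with the given Lyapunov data. It is proved for time-triggered schedules, using planar systems with continuous, time-invariant modes.

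## I. Introduction

A hybrid system alternates between continuous flows and discrete jumps; see [1] for the solution concepts and the basic stability theory. When no common Lyapunov function is available, one may assign a function to each mode [2]. The generalized Lyapunov functions of [3] may even increase while their mode is active, provided that the increase is suitably bounded.

Finite-time stability (FTS) asks that solutions reach the equilibrium in finite time [4]. The authors of [5] give conditions for FTS of hybrid systems in terms of a common Lyapunov function that does not increase. Later results that allow an increase fall into two groups.

The first group bounds each increase relative to the current value of the Lyapunov function. Destabilizing impulses are treated in this way in [6]–[8], impulsive switched systems with unstable modes in [9], and homogeneous switched systems in [10]. These results restrict the impulse or switching times, typically by a dwell time or an average dwell time.

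The second group bounds the cumulative increase. Garg and Panagou [11, Theorem 2] obtain FTS when this increase is bounded and an FTS mode is active for long enough; see also [12], [13]. They require every activation of that mode to contain a jump-free interval of length at least $t_d>0$. They do not determine whether $t_d$ is needed, or what the least sufficient activation time is.

In this paper we answer both questions and combine the two kinds of information. The contributions are as follows.

1. Theorem 2 gives conditions for FTS with no dwell time. It allows several FTS modes, nonlinear bounds on the other flows and jumps, and a cumulative increase that need not be bounded in advance.
2. Theorem 3 shows that the test in Theorem 2 is exact, for time-triggered non-Zeno schedules and mode-wise bounds from a stated class. Whenever the test fails, some planar system with the same data has a solution that has not converged.
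3. In the setting of [11], the dwell time is replaced by a sharp series condition (Corollary 1). If the dwell time is kept, the activation time is replaced by its optimal value (Corollary 2).
4. For power-type rates, Theorem 4 gives an explicit condition that does not depend on the coefficients of the rates. It applies to schedules for which neither kind of information suffices alone.

Section II presents the results. Section III gives examples, and Section IV concludes. The longer proofs are in the appendices.

## II. FTS of Hybrid Systems

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb R_+=[0,\infty)$ and $(a)_+=\max\{a,0\}$. As in [11], $\mathcal{GK}$ is the class of strictly increasing functions $\alpha:\mathbb R_+\to\mathbb R_+$ that vanish and are continuous at $0$. The class $\mathcal{GK}_\infty$ consists of the unbounded ones. Derivatives of Lyapunov functions are upper right Dini derivatives along solutions.

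### B. Overview of FTS

An equilibrium at the origin is FTS if it is Lyapunov stable and every solution starting near it reaches it in finite time. It is globally FTS (GFTS) if it is stable and every solution reaches it.

**Theorem 1 ([4]).** *Consider $\dot y=f(y)$, with $f$ continuous, $f(0)=0$ and unique forward solutions. If a continuous positive definite function $V$ satisfies $\dot V\le -cV^\beta$ near the origin, with $c>0$ and $0<\beta<1$, then the origin is FTS.*

Throughout, we put
$$q=\frac1{1-\beta},\qquad \Theta(v)=\frac qc\,v^{1/q},\qquad \Psi(\tau)=\Big(\frac{c\tau}{q}\Big)^q .$$
The equation $\dot v=-cv^\beta$ takes time $\Theta(v)$ to bring $v$ to zero, and $\Psi=\Theta^{-1}$.

### C. Main result

Consider the hybrid system
$$\dot x=f_{\sigma_f}(x),\quad x\in C,\qquad\qquad x^+=g_{\sigma_g}(x),\quad x\in D, \tag{1}$$
with $x\in\mathbb R^d$ and finitely many flows $f_i$ and jumps $g_j$. The signals $\sigma_f,\sigma_g$ may depend on time and state. As in the example of [11], jumps may be triggered by time. Solutions are maximal, are defined on hybrid time domains [1], and start from $x_0$ at a fixed initial time.

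**Assumption 1.** For all $i,j$, $f_i(0)=g_j(0)=0$ and $g_j$ is continuous at the origin. A solution that reaches the origin stays there.

Let $V_i$ be continuous positive definite functions, one for each flow. Along a solution, choose points $s_0\preceq s_1\preceq\cdots$ of its domain and indices $i_0,i_1,\dots$, and set
$$v_k=V_{i_k}(x(s_k)),\qquad e_k=(v_k-v_{k-1})_+,\qquad E_n=\sum_{k=1}^n e_k .$$
The passage from $s_{k-1}$ to $s_k$ is called *stage* $k$. It may be a flow, a jump, a change of Lyapunov function, or a longer piece of the solution. The number $E_n$ is the cumulative increase.

**Definition 1 (Stage map).** A nondecreasing map $\Phi:[0,\infty]\to[0,\infty]$ is a stage map if $\Phi(0)=0$, $\Phi$ is continuous on $(0,\infty]$, and its *loss* $L(v)=(v-\Phi(v))_+$ is nondecreasing on $\mathbb R_+$.

We write $\Pi(v)=v-L(v)=\min\{v,\Phi(v)\}$. Since both $\Pi$ and $L$ are nondecreasing,
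$$\Pi(a)-\Pi(b)\le (a-b)_+ . \tag{2}$$

**Definition 2 (Rate).** A rate is a continuous function $\ell:\mathbb R_+\to\mathbb R$, locally Lipschitz on $(0,\infty)$ and with $\ell(0)=0$, of one of two kinds. It is *dissipative* if it is nonincreasing. Otherwise it must be nonnegative and locally Lipschitz on $\mathbb R_+$, and is called *expanding*.

The following are stage maps.

- The time-$\tau$ map of $\dot v=\ell(v)$ for a rate $\ell$, with value $\infty$ after a blow-up. By the comparison lemma, it bounds a flow on which $\dot V\le\ell(V)$.
- The maps $\mu v$ and $v+\lambda v^p$, for $\mu,\lambda,p>0$.
- The *free* map, equal to $\infty$ for all $v>0$. By Assumption 1, it bounds every stage.

A *window* is a jump-free flow interval on which $\dot V_i\le-cV_i^\beta$ for the active mode $i$. A window of length $\tau$ has the stage map $\Psi((\Theta(v)-\tau)_+)$.

Given stage maps $\Phi_1,\Phi_2,\dots$, with the corresponding $L_k$ and $\Pi_k$, define *thresholds* by the backward recursion
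$$y_n^n=0,\qquad y_{k-1}^n=\max\{v\in[0,\infty]:\Phi_k(v)\le y_k^n\}.$$
The maximum exists by continuity, and
$$\Phi_k(v)>y_k^n\iff v>y_{k-1}^n. \tag{3}$$
If $y_0^n<\infty$, then all $y_k^n$ are finite, and we set
$$Q_n=\sum_{k=1}^nL_k(y_{k-1}^n)=\sum_{k=1}^n(y_{k-1}^n-y_k^n)_+ . \tag{4}$$
The two sums agree because $\Phi_k(y^n_{k-1})=y^n_k$ whenever $0<y^n_{k-1}<\infty$. If $y_0^n=\infty$, we set $Q_n=\infty$. The thresholds are nondecreasing in $n$. Hence so is $Q_n$, and we denote its limit by $Q_\infty$.

For $y_0^n<A<\infty$, define also
$$z_0=A,\qquad z_k=\max\{\Pi_k(z_{k-1}),\,y_k^n\},\qquad R_n(A)=\sum_{k=1}^n\big(z_k-\Pi_k(z_{k-1})\big).$$
The sequence $z_k$ is pushed up only when it would otherwise fall below the threshold. This is a discrete form of Skorokhod's reflection [14], from which we borrow the idea that such pushing is minimal.

**Definition 3 (Test).** Let $0<A<\infty$, $A\le H\le\infty$ and $0<B\le\infty$. The test $\mathsf T_n(A,H,B)$ is passed if
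$$y_0^n\ge A,\qquad\text{or}\qquad \max_{k\le n}y_k^n\ge H,\qquad\text{or}\qquad R_n(A)\ge B .$$

Here $A$ will bound the initial value, $H$ all values, and $B$ the cumulative increase. Call a sequence in $\mathbb R_+$ *admissible* if $v_k\le\Phi_k(v_{k-1})$ for all $k$. Call it *tight* if, in addition, $v_k\ge\Pi_k(v_{k-1})$ for all $k$.

**Lemma 1.**

*(a) If an admissible sequence has $v_n>0$, then $Q_n<v_0+E_n$. If also $v_0\le A$, $\max_{k\le n}v_k\le H$ and $E_n\le B$, then $\mathsf T_n(A,H,B)$ fails.*

*(b) If $\mathsf T_n(A,H,B)$ fails, there is a tight sequence $v_0,\dots,v_n$ with $v_0=A$, $0<v_k\le H$ and $E_n<B$.*

*(c) If $Q_\infty<\infty$, there is an infinite tight positive sequence with $E_\infty<\infty$, such that $v_k\to0$ along the indices with $e_k>0$.*

*Proof.* See Appendix A. ∎

We can now state the main result.

**Theorem 2.** *Let Assumption 1 hold. Let $\mathcal N$ be a neighborhood of the origin and $\alpha\in\mathcal{GK}$. Suppose that every solution with $x_0\in\mathcal N$ satisfies the following conditions.*

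*(i) $V_{\sigma_f}(x)\le\alpha(\|x_0\|)$ along the solution.*

*(ii) There are stages and stage maps, which may depend on the solution, with $v_k\le\Phi_k(v_{k-1})$ for all $k$.*

*(iii) For some $n$, either $v_0+E_n\le Q_n$, or $\mathsf T_n(A,H,B)$ is passed with $v_0\le A$, $\max_{k\le n}v_k\le H$ and $E_n\le B$.*

*Then the origin of (1) is FTS, and each of these solutions is at the origin from its point $s_n$ on. If $\mathcal N=\mathbb R^d$, the origin is GFTS.*

*Moreover, suppose that a solution satisfies (ii) with $Q_\infty=\infty$, and that its points $s_k$ eventually pass every point of its domain. Then it reaches the origin if and only if $E_\infty<\infty$.*

*Proof.* Fix $\varepsilon>0$. Choose $\varepsilon'\in(0,\varepsilon]$ such that $\|g_j(x)\|\le\varepsilon$ for all $j$ whenever $\|x\|\le\varepsilon'$. Let $\mu>0$ be the minimum of all the $V_i$ over the shell $\varepsilon'\le\|x\|\le\varepsilon$.

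Take $x_0\in\mathcal N$ with $\|x_0\|<\varepsilon'$ and $\alpha(\|x_0\|)<\mu$. By (i), the solution never enters the shell. It can therefore leave the ball $\|x\|<\varepsilon'$ neither by flowing nor by jumping. Hence the origin is stable.

By (ii), (iii) and Lemma 1(a), $v_n=0$. Thus $x(s_n)=0$, and the solution stays at the origin by Assumption 1.

Finally, if $Q_\infty=\infty$ and $E_\infty<\infty$, then $v_0+E_n\le Q_n$ for large $n$, so the solution reaches the origin. Conversely, if it reaches the origin, then $v_k=0$ for large $k$, so $E_\infty<\infty$. ∎

**Remark 1.** Conditions (i)–(iii) of [11, Theorem 2] bound the cumulative increments at switches, during flows and at jumps. By telescoping, they bound $V_i$ at each activation of mode $i$ by a $\mathcal{GK}$ function of $\|x_0\|$. A generalized Lyapunov function satisfies $V_i\le\phi(V_i\text{ at activation})$ while its mode is active, with $\phi$ continuous and $\phi(0)=0$. Together these give our condition (i).

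Condition (iv) of [11] supplies the windows, and its condition (v) bounds the sum of the absolute increments between them. We use only the positive increments.

The alternative $y_0^n\ge A$ in the test is the usual comparison principle, which underlies results such as [6]–[10]. That part is not new.

### D. Exactness of the test

*Mode data* consist of a rate $\ell_i$ for each flow and a stage map $\phi_j$ for each jump. Each $\phi_j$ is either free, or finite and continuous on $\mathbb R_+$. A system *obeys* the data if $\frac{d}{dt}\|x\|\le\ell_i(\|x\|)$ along $f_i$ and $\|g_j(x)\|\le\phi_j(\|x\|)$.

A *schedule* is a prescribed infinite sequence of stages, beginning at the initial time. Each stage is one jump, or a flow of one mode for a positive time $\tau_k$. The total flow time is infinite, and no two consecutive stages are flows of the same expanding mode. For a jump we put $\tau_k=1$. The data and the schedule determine the maps $\Phi_k$.

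The *total increase* of a solution is the positive variation of $\|x\|$ over all its flows and jumps.

**Theorem 3.** *Fix mode data and a schedule such that some $\Phi_k$ vanishes at a positive point. In each case below there is a system (1), with $C=D=\mathbb R^2$ and continuous time-invariant $f_i,g_j$, that obeys the data. Under the schedule, its solutions are unique and complete, and they satisfy Assumption 1. Both $\|x\|$ and the total increase are at most $\alpha(\|x_0\|)$, for some $\alpha\in\mathcal{GK}_\infty$.*

*(a) If $Q_\infty<\infty$, some solution never reaches the origin.*

*(b) If $\mathsf T_n(A,H,B)$ fails, every solution has total increase at most $B$, and some solution with $\|x_0\|=A$ satisfies $0<\|x\|\le H$ up to the end of stage $n$.*

*Proof.* In case (a), take the tight sequence of Lemma 1(c). In case (b), take that of Lemma 1(b), continued by $v_k=\Pi_k(v_{k-1})$ for $k>n$. Fix $\eta>0$, with $E_\infty+\eta\le B$ in case (b). Replace each free $\phi_j$ by the continuous function
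$$r+\sum_{k:\,e_k>0}e_k\min\{1,r/v_{k-1}\}.$$
The sequence remains tight.

*The system.* We store a clock in the direction of $x$. Put $r=\|x\|$ and $\zeta=x_1/x_2$, and let
$$\omega(x)=\frac{x_2^2}{r^2}\,(x_2,-x_1),\qquad Sx=(x_1+x_2,\,x_2).$$
The field $\omega$ preserves $r$ and gives $\dot\zeta=1$. The map $S$ adds $1$ to $\zeta$. Define
$$f_i(x)=\omega(x)+\min\{\ell_i(r),\epsilon_i(\zeta)\}\frac xr,\qquad g_j(x)=\min\{\phi_j(r),\,r+\epsilon_0(\zeta)\}\frac{Sx}{\|Sx\|}, \tag{5}$$
and $f_i(0)=g_j(0)=0$. The functions $\epsilon_i,\epsilon_0$, chosen below, are continuous, nonnegative and vanish at $\pm\infty$. They are given the value $0$ on the axis $x_2=0$.

The maps (5) are then continuous and obey the data. The polar angle satisfies $\dot\theta=-\sin^2\theta$, and the radial equation is locally Lipschitz for $r>0$. The origin is invariant because $\dot r\le\ell_i(r)$. Hence forward solutions are unique.

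*Choice of the functions $\epsilon$.* Let $\zeta_k=\tau_1+\dots+\tau_k$, with $\zeta_0=0$. Let $\epsilon_0$ be a sum of tent functions, one for each jump stage $k$, with center $\zeta_{k-1}$, height $e_k$ and half-width $1/2$. The interiors of their supports are disjoint, and $e_k\to0$.

For a dissipative mode put $\epsilon_i=0$. Suppose that stage $k$ is a flow of an expanding mode $i$, and let $u$ solve $\dot u=\ell_i(u)$, $u(0)=v_{k-1}$. Tightness gives $v_{k-1}\le v_k\le\Phi_k(v_{k-1})$. Hence $u(\vartheta\tau_k)=v_k$ for some $\vartheta\in[0,1]$, and we take $\vartheta=0$ if $e_k=0$. Set
$$\epsilon_i(\zeta_{k-1}+t)=\vartheta\,\ell_i(u(\vartheta t)),\qquad 0\le t\le\tau_k .$$
The integral of $\epsilon_i$ over this interval is $e_k$. Its maximum there tends to $0$ as $k\to\infty$, by the last property in Lemma 1(c), or because $e_k=0$ eventually.

The closed intervals that belong to mode $i$ are disjoint and locally finite. Extend $\epsilon_i$ by short linear pieces down to zero, adding at most $\eta$ to the sum of all the integrals.

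*The surviving solution.* Start from $x_0=(0,v_0)$. We claim that $r=v_k$ at the end of each stage $k$, and that $\zeta=\zeta_k$ as long as $v_k>0$.

- On a dissipative flow, $r$ is mapped to $\Phi_k(v_{k-1})$, which equals $v_k$ by tightness.
- On an expanding flow, $r=u(\vartheta t)$.
- At a jump, $r$ is mapped to $\min\{\phi_j(v_{k-1}),v_{k-1}+e_k\}$, which equals $v_k$ by tightness.

The claim follows by induction. Since $r$ is monotone on each flow stage, this is the solution required in (a) or (b).

*All solutions.* On the axis $x_2=0$, $r$ does not increase. Off the axis, $\zeta$ grows at unit speed on flows and by $1$ at jumps, until the origin is reached. So the flows add at most $\sum_{i\ge1}\int\epsilon_i$ to $r$, and each tent is used by at most one jump. The total increase is therefore at most $E_\infty+\eta$. In particular, solutions are complete.

Let $\Phi_{k_0}$ vanish at a positive point. After the replacement of the free maps, all stage maps are continuous at $0$. Hence solutions with small $x_0$ reach the origin by stage $k_0$, and their total increase tends to $0$ with $x_0$. We may take $\alpha(\rho)$ to be $\rho$ plus the supremum of the total increase over $\|x_0\|\le\rho$. ∎

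We now return to the setting of [11]. The stages alternate between windows, of lengths $T_1,T_2,\dots$, and gaps, to which we assign the free map. The threshold is then $\Psi(T_l)$ at the start of window $l$ and $0$ at its end. Thus $Q_\infty=\sum_l\Psi(T_l)$.

**Corollary 1.** *Let Assumption 1 and condition (i) hold. Suppose that along each solution from $\mathcal N$ the positive increments of the Lyapunov function over the gaps are summable, and*
$$\sum_l T_l^{1/(1-\beta)}=\infty . \tag{6}$$
*Then the origin is FTS, and GFTS if $\mathcal N=\mathbb R^d$. The windows may belong to different modes, each with its own exponent $\beta$ in (6).*

*Conversely, let $T_l>0$ violate (6). Then there is a planar system, with windows of these lengths, that satisfies conditions (i)–(v) of [11, Theorem 2] globally and is not GFTS.*

*Proof.* The first part follows from Theorem 2. For the converse, apply Theorem 3(a) with $\ell_1(v)=-cv^\beta$, $\ell_2=0$ and one free jump. Each gap is a unit interval of mode 2, with the jump at its midpoint. Take $V_1=V_2=\|x\|$.

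An activation contains no expanding flow and at most one jump, so these are generalized Lyapunov functions. All increments over gaps are nonnegative. Every sum in conditions (i)–(iii) and (v) of [11] is therefore bounded by the total increase, and (iv) holds by construction. ∎

**Remark 2.** Hardy's inequality [15] states that $\sum_l\big(\frac1l\sum_{k\le l}T_k\big)^q\le\big(\frac q{q-1}\big)^q\sum_lT_l^q$. Hence (6) holds if $T_1+\dots+T_l\ge\kappa l^\beta$ for some $\kappa>0$ and all large $l$. An average dwell time lets the number of windows grow linearly with the activation time $T$. Condition (6) lets it grow like $T^{1/\beta}$. The lengths $T_l=l^{\beta'-1}$, with $0<\beta'<\beta$, show that this exponent is optimal.

Next we determine the best activation time in condition (vi) of [11, Theorem 2].

**Corollary 2.** *Let Assumption 1 hold, and let all windows belong to one mode $F$ and have length at least $t_d>0$. Let $A,B\in(0,\infty)$. Suppose that $V_F\le A$ at the start of the first window, and that the positive increments of $V_F$ over the gaps sum to at most $B$. Put $\delta=\Psi(t_d)$, $N=\lfloor B/\delta\rfloor$ and*
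$$\gamma^*=\begin{cases}\Theta(A), & A\le\delta,\\[2pt] \Theta(A)+Nt_d+\Theta(B-N\delta), & A>\delta.\end{cases}$$
*Then the solution is at the origin once the time spent in windows reaches $\gamma^*$. No smaller number has this property, even for planar solutions along which $V_F\le A$ at all times.*

*Proof.* See Appendix B. ∎

**Remark 3.** As $t_d\to0$, $\gamma^*$ grows like $t_d^{-\beta/(1-\beta)}$. The dependence on $t_d$ therefore cannot be removed. In [11], it is hidden in the proof of Lemma 1, whose bound contains the number of windows. The arXiv text of [12] states an activation time that does not involve $t_d$. Its derivation uses $\sum a_l^{1-\beta}\le(\sum a_l)^{1-\beta}$, and this inequality holds in the opposite direction.

### E. Explicit conditions for power-type rates

Fix $c,\lambda>0$ and $0<\beta<1\le m$. Suppose that each stage map is of one of the following three kinds.

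- The time-$\tau_k$ map of $\dot v=-cv^{p_k}$, with $0<p_k\le\beta$. These stages form the set $W$ of windows.
- The time-$\tau_k$ map of $\dot v=\lambda v^{p_k}$, with $1\le p_k\le m$.
- The map $v+\lambda v^{p_k}$, with $1\le p_k\le m$ and $\tau_k=1$. This covers jumps and changes of Lyapunov function.

A *block* $J$ is a finite set of consecutive stages. Put
$$\Lambda^-(J,h)=\sum_{k\in J\cap W}\tau_kh^{p_k-1},\qquad \Lambda^+(J,h)=\sum_{k\in J\setminus W}\tau_kh^{p_k-1},$$
with $0^0=1$. Let $h(J)$ be the root of $\Lambda^-(J,h)=1$, and let $h(J)=0$ if $J$ contains no window.

Call $J$ *quiet* if $h(J)=0$ or $\Lambda^+(J,h(J))\le1$. Let $P_n$ be the maximum of $\sum_Jh(J)$ over families of disjoint quiet blocks in $\{1,\dots,n\}$, and let $P_\infty=\lim P_n$.

**Theorem 4.** *For these stage maps there is a constant $K=K(c,\lambda,\beta,m)$ such that*
$$K^{-1}P_n\le Q_n\le KP_n\qquad\text{for all }n .$$
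*In particular, $Q_\infty=\infty$ if and only if $P_\infty=\infty$. This condition does not involve $c$ or $\lambda$.*

*Proof.* See Appendix C. ∎

In words, the windows of a quiet block count as one long window, up to a constant factor. Since Theorem 2 lets the stage maps depend on the solution, the constants $c$ and $\lambda$ need not be known, and they may vary from one solution to another.

**Corollary 3.** *In Theorem 4, let $p_k=\beta$ for all windows.*

*(a) Let $p_k=1$ for all other stages. For $l\ge0$, let $u_l$ be the total length of the windows $k$ with $\sum_{j<k,\,j\notin W}\tau_j\in[l,l+1)$. Then $Q_\infty=\infty$ if and only if $\sum_lu_l^{1/(1-\beta)}=\infty$.*

*(b) Let windows of nonincreasing lengths $T_l$ alternate with single stages that have $\tau_k=1$ and $p_k=m$. Then $Q_\infty=\infty$ if and only if $\sum_lT_l^{m/(m-\beta)}=\infty$.*

*Proof.* See Appendix D. ∎

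## III. Examples

In all three examples $c=2$ and $\beta=1/2$, so that $\Theta(v)=\sqrt v$ and $\Psi(\tau)=\tau^2$.

**Example 1.** With $r$, $\zeta$, $\omega$ and $S$ as in (5), let
$$f_1(x)=-\frac{2x}{\sqrt r},\qquad f_2(x)=\omega(x)+\min\Big\{r,\frac{x_2^2}{r^2}\Big\}\frac xr,\qquad g(x)=\min\Big\{2r,\,r+\frac{x_2^2}{r^2}\Big\}\frac{Sx}{\|Sx\|},$$
and $V_1=V_2=r$. Note that $x_2^2/r^2=1/(1+\zeta^2)$. Mode 2 is unstable, since it has a solution with $r=e^\zeta$ for $\zeta\le0$.

The clock $\zeta$ advances at unit speed in mode 2 and by $1$ at each jump. Hence the flows add at most $\pi$ to $r$, and the jumps add at most $\pi+2$. So $E_\infty\le2\pi+2$ under any switching.

Consider the following schedule. In cycle $l\ge1$, the pair "mode 1 for time $l^{-3/2}$, then mode 2 for time $1/l$" is repeated $l$ times, and one jump follows. The first window brings the unit ball to the origin, so condition (i) holds.

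Corollary 3(a) applies with $\lambda=1$ and $u_{2l-2}=l^{-1/2}$. Since $\sum_l1/l=\infty$, the origin is GFTS.

There is no dwell time, so [11] does not apply. Neither kind of information about $V=r$ suffices alone:

- The bound on the cumulative increase does not, because the series in (6) is $\sum_l l\cdot l^{-3}<\infty$.
- The bounds $\dot V\le V$ and $V^+\le2V$ certify only a bounded set of initial states, because $\sqrt{y_0^n}\le\sum_ll^{-1/2}(2e)^{-(l-1)/2}<\infty$ for all $n$.

**Example 2.** Let windows of lengths $T_l=l^{-\kappa}$, $0<\kappa\le1$, alternate with jumps that satisfy $V^+\le V+\lambda V^m$, where $m\ge1$. By Theorems 2 and 3 and Corollary 3(b), a finite cumulative increase forces convergence for all such systems if and only if
$$\kappa\le1-\frac1{2m}.$$
In particular, take $\kappa=m=1$ and $\lambda=0.1$. Then the FTS mode is active for an infinite total time, and each jump raises $V$ by at most ten percent. Still, some stable system with bounded total increase is not GFTS.

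**Example 3.** Let $A=B=1$ in Corollary 2. The optimal activation time is $1$ for $t_d=1$, $11$ for $t_d=0.1$, and $101$ for $t_d=0.01$.

## IV. Conclusions and Future Work

We gave conditions for FTS of hybrid systems that need no dwell time and that use both cumulative and stage-wise bounds on the Lyapunov functions. For the mode data and schedules of Theorem 3, the conditions are exact.

Exactness concerns the worst system with the given data, and a particular system may converge even when the test fails. The results refer to a fixed initial time. As in [11], the cumulative increase must be bounded by a separate argument, such as the one in Example 1. Systematic ways to obtain such bounds, and exact tests for losses that are not monotone, are left for future work.

## Appendix A: Proof of Lemma 1

**(a)** Since $v_n>0=y_n^n$, backward induction with (3) gives $v_k>y_k^n$ for all $k\le n$. Also,
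$$v_k\le\min\{\Phi_k(v_{k-1}),\,v_{k-1}+e_k\}\le\Pi_k(v_{k-1})+e_k. \tag{7}$$
Summing (7) and using the monotonicity of the losses, we get
$$0<v_n\le v_0+E_n-\sum_{k=1}^nL_k(v_{k-1})\le v_0+E_n-Q_n .$$

Under the additional bounds, $y_0^n<A$ and $\max_k y_k^n<H$. Put $r_k=z_k-\Pi_k(z_{k-1})\ge0$ and $\Delta_k=\sum_{j\le k}(e_j-r_j)$. We claim that $\Delta_k\ge(v_k-z_k)_+$.

This holds for $k=0$. If it holds for $k-1$, then (2) and (7) give
$$v_k-z_k\le(v_{k-1}-z_{k-1})_++e_k-r_k\le\Delta_k .$$
If $r_k=0$, then $\Delta_k\ge\Delta_{k-1}\ge0$. If $r_k>0$, then $z_k=y_k^n<v_k$, so $\Delta_k>0$. This proves the claim.

The same two cases show that either $R_n(A)=0$ or $\Delta_n>0$, that is, $R_n(A)<E_n$. In both cases $R_n(A)<B$.

**(b)** For $\eta>0$, set $v_0=A$ and
$$v_k=\min\big\{\Phi_k(v_{k-1}),\ \max\{v_{k-1},\,y_k^n+\eta\}\big\}. \tag{8}$$
This sequence is tight, and $v_k>y_k^n$ by (3) and induction. Hence
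$$\max\{\Pi_k(v_{k-1}),y_k^n\}\le v_k\le\max\{\Pi_k(v_{k-1}),y_k^n+\eta\}.$$
By (2) and induction, $z_k\le v_k\le z_k+\eta$. It follows that
$$e_k\le v_k-\Pi_k(v_{k-1})\le r_k+\eta,$$
so $E_n\le R_n(A)+n\eta$. Also $v_k\le\max\{A,\max_jy_j^n+\eta\}$. A small $\eta$ gives the result.

**(c)** Since $y_n^n=0$, (4) gives
$$y_k^n\le\sum_{j=k+1}^nL_j(y_{j-1}^n)\le Q_n,\qquad \sum_{k=1}^n(y_k^n-y_{k-1}^n)_+=Q_n-y_0^n. \tag{9}$$
So $y_k=\lim_ny_k^n$ is finite. By monotone convergence, $\sum_kL_k(y_{k-1})=Q_\infty$. Then (9) gives $y_k\to0$ and, by Fatou's lemma, $\sum_k(y_k-y_{k-1})_+\le Q_\infty$.

Set $v_0=y_0+1$, and use (8) with $y_k+2^{-k}$ in place of $y_k^n+\eta$. The sequence is tight. By (3) and induction, $v_k>y_k^n$ for every $n\ge k$. Hence $v_k>0$ and $v_k\ge y_k$.

If $e_k>0$, then $v_k\le y_k+2^{-k}$, and so $e_k\le(y_k-y_{k-1})_++2^{-k}$. Both assertions follow. ∎

## Appendix B: Proof of Corollary 2

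If $A\le\delta$, the solution reaches the origin within the first window, after time at most $\Theta(A)$. A radial flow with $\dot r=-cr^\beta$ attains this time.

Let $A>\delta$. Define the strictly increasing function
$$\Gamma(s)=\int_0^s\Psi'(u\bmod t_d)\,du .$$
Then $\Gamma\le\Psi$ and $\gamma^*=\Theta(A)+\Gamma^{-1}(B)$. We first show that
$$\Gamma(s+\tau-w)-\Gamma(s)\le\Psi(\tau)-\Psi(w)\qquad (s\ge0,\ \ \tau\ge t_d,\ \ 0\le w\le\tau). \tag{10}$$
Put $b=\tau-w$. If $b\le t_d$, the left side is the integral of the increasing function $\Psi'$ over a subset of $[0,\tau]$ of measure $b$, and (10) follows. If $b>t_d$, convexity bounds the left side by
$$\Psi(t_d)+(b-t_d)\Psi'(t_d)\le\Psi(b)\le\Psi(\tau)-\Psi(w).$$

Suppose that $x\ne0$ after a time $T\ge\Theta(A)$ spent in windows. Cut the current window at that point. This leaves lengths $T_1,\dots,T_M$ with sum $T$, and all but the last are at least $t_d$.

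Let $l_0$ be the first index with $T_1+\dots+T_{l_0}\ge\Theta(A)$, and put
$$w=\Theta(A)-\sum_{l<l_0}T_l\in(0,T_{l_0}].$$
By Lemma 1(a), the test $\mathsf T_n(A,\infty,B)$ fails for the stages up to the cut.

The sequence $z_k$ is not pushed before window $l_0$. At the start of that window it is raised from $\Psi(w)$ to $\Psi(T_{l_0})$. At the start of each later window it is raised from $0$ to $\Psi(T_l)$. Therefore
$$R_n(A)=\sum_{l=l_0}^M\Psi(T_l)-\Psi(w)<B. \tag{11}$$

If $l_0<M$, start from $\Gamma(T_M)\le\Psi(T_M)$. Apply (10) to each window $l_0<l<M$ with $0$ in place of $w$, and then to window $l_0$. This gives $\Gamma(T-\Theta(A))\le R_n(A)$. If $l_0=M$, the same bound follows from
$$\Gamma(T_M-w)\le\Psi(T_M-w)\le\Psi(T_M)-\Psi(w).$$
In both cases $\Gamma(T-\Theta(A))<B$, so $T<\gamma^*$.

For optimality, take $T_1=\Theta(A)-\eta$, with $\eta>0$ small, and let all later windows have length $t_d$. Use the gaps from the proof of Corollary 1. End stage $n$ when the later windows have been active for a total time $\Gamma^{-1}(B)$.

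All thresholds are below $A$. The formula in (11), with $l_0=2$ and $w=\eta$, gives $R_n(A)=B-\Psi(\eta)<B$. So $\mathsf T_n(A,A,B)$ fails. Theorem 3(b) yields a solution that is nonzero after time $\gamma^*-\eta$ in windows. It satisfies $\|x\|\le A$ up to stage $n$, and $\|x\|$ does not increase afterwards. ∎

## Appendix C: Proof of Theorem 4

Fix $n$ and write $y_k=y_k^n$. For the maps under consideration, the thresholds are finite and $\Phi_k(y_{k-1})=y_k$.

**Lower bound.** Let $J$ be quiet with $h=h(J)>0$, and put $\nu_k=\tau_kh^{p_k-1}$. These numbers sum to $1$ over $J\cap W$, and to at most $1$ over $J\setminus W$. For $0\le u\le1$, scalar comparison gives
$$\begin{aligned}\Phi_k(hu)&\le h\,\big(u^{1/q}-c\nu_k/q\big)_+^{\,q}&&\text{if }k\in W,\\ \Phi_k(hu)&\le h\,ue^{\lambda\nu_k}&&\text{if }k\notin W\text{ and }ue^{\lambda\nu_k}\le1.\end{aligned} \tag{12}$$

Let $\theta=e^{-\lambda/q}\min\{1,c/q\}$. For $k\in J\cap W$, let $\sigma_k$ be the sum of $\nu_j$ over the windows $j\ge k$ of $J$. Apply the stages of $J$, from $k$ on, to the value $hu$ with $u=(\theta\sigma_k)^q$.

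The product of the growth factors in (12) is at most $e^\lambda$, so $u$ stays at most $1$. The final value of $u^{1/q}$ is at most
$$\big(e^{\lambda/q}\theta\sigma_k-c\sigma_k/q\big)_+=0 .$$
By (3), $y_{k-1}\ge h(\theta\sigma_k)^q$. Since $L_k$ is nondecreasing and $\theta\le c/q$, (12) gives
$$L_k(y_{k-1})\ge h\theta^q\big(\sigma_k^q-(\sigma_k-\nu_k)^q\big).$$
The right side telescopes over $J\cap W$ to $\theta^qh$. Hence $Q_n\ge\theta^qP_n$.

**Upper bound.** We use a stopping-time partition, of a kind familiar from weighted Hardy inequalities. For a block $J$, put
$$Q(J)=\sum_{k\in J\cap W}(y_{k-1}-y_k),\qquad U(J)=\sum_{k\in J\setminus W}(y_k-y_{k-1}).$$
All terms are nonnegative. Over a partition of $\{1,\dots,n\}$, we have $\sum Q(J)=Q_n$ and, by (9), $\sum U(J)\le Q_n$.

Partition $\{1,\dots,n\}$ from the right as follows. Given the right end $b$ of the next block $J$, put $Y_J=y_b$. Let $a$ be the largest index such that $J=\{a,\dots,b\}$ satisfies
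$$h(J)>Y_J\qquad\text{or}\qquad\Lambda^+(J,Y_J)>1. \tag{13}$$
If there is no such index, take $a=1$.

*Step 1.* The set $J'=J\setminus\{a\}$ satisfies neither inequality in (13) at the level $Y_J$. Since $\Lambda^+$ is nondecreasing in $h$, $J'$ is quiet or empty. The block $\{a\}$ is quiet as well.

Multiplying $h$ by $2^q$ at least halves $\Lambda^-$. Hence $h(J)\le2^q\max\{h(J'),h(\{a\})\}$, and
$$\sum_Jh(J)\le2^qP_n. \tag{14}$$

*Step 2.* Let $h(J)>0$ and $M=\max\{Y_J,h(J)\}$. Then
$$\Lambda^-(J,M)\le(h(J)/M)^{1-\beta}\le1 .$$
Follow the scalar solution $y$ through the thresholds backward in time, starting from $Y_J$. It does not increase outside the windows. In window $k$, the quantity $\max\{1,y/M\}^{1/q}$ grows at rate at most $(c/q)M^{p_k-1}$.

Thus $y\le K_1M$ throughout $J$, where $K_1=(1+c/q)^q$. Therefore
$$Q(J)\le c\sum_{k\in J\cap W}\tau_k(K_1M)^{p_k}\le cK_1M^\beta h(J)^{1-\beta}.$$
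By Young's inequality, for each $\varepsilon>0$ there is $K_\varepsilon=K_\varepsilon(c,\beta)$ with
$$Q(J)\le\varepsilon Y_J+K_\varepsilon h(J). \tag{15}$$
This also holds when $h(J)=0$, since then $Q(J)=0$.

*Step 3.* If $J$ satisfies (13), then
$$Y_J\le h(J)+K_2U(J),\qquad K_2=\max\{2,\,2^m/\lambda\}.$$
This is clear if $h(J)>Y_J$ or $U(J)\ge Y_J/2$. Otherwise $\Lambda^+(J,Y_J)>1$, and $y_{k-1}\ge Y_J/2$ for all $k\in J$. Then
$$U(J)\ge\lambda\sum_{k\in J\setminus W}\tau_k(Y_J/2)^{p_k}\ge\lambda2^{-m}Y_J .$$
At most one block fails (13), and for that block $Y_J\le Q_n$ by (9).

Summing (15) over the partition, and using (14) and Step 3, we obtain
$$Q_n\le\varepsilon(K_2+1)Q_n+(\varepsilon+K_\varepsilon)2^qP_n .$$
The choice $\varepsilon=1/(2K_2+2)$ completes the proof. ∎

## Appendix D: Proof of Corollary 3

Here $h(J)=T(J)^q$, where $T(J)$ is the total length of the windows in $J$. By Theorem 4, it suffices to decide whether $P_\infty=\infty$.

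**(a)** The windows counted in $u_l$ that have index at most $n$ span a quiet block. These blocks are disjoint for different $l$. So $P_\infty\ge\sum_lu_l^q$.

Conversely, the windows of a quiet block belong to at most two consecutive groups. Use $(a+b)^q\le2^{q-1}(a^q+b^q)$ for each block, and the superadditivity of $t^q$ within each group. This gives $P_\infty\le2^{q-1}\sum_lu_l^q$.

**(b)** Put $a=q(m-1)$ and
$$p=\frac m{m-\beta}=\frac{a+q}{a+1},$$
so that $1<p\le q$.

Suppose first that $\sum T_l^p<\infty$. Disjoint blocks with one window each contribute at most $\sum T_l^q<\infty$. A quiet block with $N\ge2$ windows has $(N-1)T(J)^a\le1$, so $N\le2T(J)^{-a}$. By Hölder's inequality,
$$T(J)^p\le N^{p-1}\sum_{J}T_l^p,\qquad\text{hence}\qquad T(J)^q\le2^{p-1}\sum_JT_l^p ,$$
where we used $p+a(p-1)=q$. Thus $P_\infty<\infty$.

Now suppose that $\sum T_l^p=\infty$. If $T_l\not\to0$, single windows already give $P_\infty=\infty$. Otherwise choose $l_1$ with $T_{l_1}\le1$, and define
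$$b_i=T_{l_i}^{1/(a+1)},\qquad N_i=\lfloor b_i^{-a}\rfloor,\qquad l_{i+1}=l_i+N_i .$$
Let $J_i$ be the block spanned by the windows $l_i,\dots,l_{i+1}-1$. Then $T(J_i)\le b_i$, so $J_i$ is quiet. Also
$$\sum_{J_i}T_l^p\le N_ib_i^{a+q}\le b_i^q,$$
so $\sum b_i^q=\infty$.

The sequence $b_i$ is nonincreasing. Hence the indices with $b_{i+1}<b_i/2$ contribute at most a convergent geometric series to this sum. For all other indices,
$$T(J_i)\ge N_iT_{l_{i+1}}\ge\tfrac12b_i^{-a}b_{i+1}^{a+1}\ge2^{-a-2}b_i .$$
Therefore $\sum T(J_i)^q=\infty$, and $P_\infty=\infty$. ∎
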